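# Exact Sampling Without Counting: Sequence Datasets with Fixed Multi-supports and Transaction Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract** The main result behind the SPEck framework of Jenkins, Walzer-Goldfeld, and Riondato is a linear-time exact sampler for the uniform distribution on ordered sequence datasets with given transaction lengths and itemset multi-supports. We prove this sampler correct in three sentences. The proof counts nothing, evaluates no probability, and does not assume that the Fisher-Yates shuffle is correct. The same reasoning recovers the known $O(m\log(m/\varepsilon))$ mixing bound for the itemset-swap chain on this model, where $m$ is the total length of the transactions. It also determines the output distribution of SPEck's second exact sampler, which can differ from the one originally claimed.

**Keywords** Exact Sampling, Fisher-Yates Shuffle, Null Models, Significant Pattern Mining

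## 1 Introduction

A sequential pattern can be common in a dataset only because its parts are common. To tell such patterns from informative ones, one compares the observed dataset with random datasets drawn from a *null model*, which retains chosen features of the data and randomizes the rest. The resulting p-values rely on the random datasets having the intended distribution.

Tonon and Vandin (2019) proposed a null model that retains the length of each transaction and the number of occurrences of each itemset, and they sampled from it approximately. Jenkins et al. (2022) showed that one shuffle of the itemsets samples from it *exactly*. Their proof passes through the $m!$ permutations of the $m$ positions. It needs to know both that the shuffle is uniform on these permutations and that every dataset arises from equally many of them. We show that both steps can be dropped.

**Contributions** We analyze existing samplers, and leave the algorithms unchanged. As in the original work, datasets that differ in the order of their transactions are distinct.

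- We give a short, self-contained proof of the exact sampling theorem (Theorem 1). The shuffle *forgets* its input and *preserves* the uniform distribution, so its output is uniform. Lemma 2 and Corollary 1 of Jenkins et al. become consequences of the theorem.
- We derive their mixing-time byproduct from the same idea and a marking rule due to Broder, without quoting a card-shuffling bound (Sect. 4.2).
- We show that their second sampler is exact for the model that fixes the *bag of itemset sizes* in each transaction. It need not be exact for the stated model, which fixes only the number and the sum of these sizes (Sect. 4.3).

The first item does not depend on the other two. We make no claim about SPEck's third null model or its control of the family-wise error rate.

## 2 Related Work

Jenkins et al. (2022, Sect. 4.2.1) group the permutations of the positions by the dataset they produce. They compare the sizes of these classes by composing and inverting permutations, and then cite the correctness of the shuffle (Fisher and Yates 1938; Durstenfeld 1964; Knuth 1998, Sect. 3.4.2). The comparison can be shortened with the orbit-stabilizer theorem, with translation invariance in the symmetric group, or by counting each class. All these variants still require a proof that the shuffle generates a uniform permutation. Our argument has no such second layer.

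The closest proofs treat repeated entries directly. Eberl (2016) gives a machine-checked inductive proof for the shuffle of an arbitrary list, and Bodini and Durand (2026, Lemma 3.4) establish the inductive step for a related sampler based on insertions. The shortest earlier proof we know is the classical urn computation. One views the shuffle as drawing without replacement, writes down the conditional probability of each draw, and multiplies. Regrouping the numerators by itemset gives $\prod_A \rho(A)!/m!$ for every outcome, where $\rho(A)$ is the multiplicity of $A$. We keep the opening observation of that proof and replace the whole computation with the fact that a swap is its own inverse. The saving in length is modest, since that proof is already short. The gain is that no formula remains, and multiplicities play no role.

The principle we use is classical: a process that preserves a distribution and has forgotten its starting point has that distribution. It underlies coupling arguments for card shuffling (see Aldous and Diaconis 1986; Levin and Peres 2017) and coupling from the past (Propp and Wilson 1996). Barthe et al. (2017) also prove uniformity without evaluating probabilities, by constructing a coupling for each pair of outcomes. We have not seen the principle used to prove Theorem 1, although so short an argument may be folklore.

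The $O(m\log m)$ mixing time of random transpositions is due to Diaconis and Shahshahani (1981). Broder gave a probabilistic proof by marking cards (see Levin and Peres 2017, Ch. 8; Blumberg 2011, Sect. 2). In Sect. 4.2 we read his rule backwards in time. Neither the rule nor the order of the bound is ours.

Later null models disregard the order of the transactions (Abuissa et al. 2023) or retain more structure (Preti et al. 2025). We do not treat them.

## 3 Preliminaries

### 3.1 Datasets

An *itemset* is a non-empty finite set of items. A *transaction* $t=\langle A_1,\dots,A_\ell\rangle$ is a non-empty list of itemsets, with repetitions allowed. Its *length* is $|t|=\ell$, and its *item-length* is $|A_1|+\dots+|A_\ell|$. A *dataset* $\mathcal D$ is a non-empty ordered list of transactions.

Concatenating the transactions gives a vector $\mathsf v(\mathcal D)$ with $m\doteq\sum_{t\in\mathcal D}|t|$ entries. We call the indices in $[m]\doteq\{1,\dots,m\}$ *slots*. The *multi-support* of an itemset is the number of slots that hold it. Throughout, $\mathcal D$ is the observed dataset and $M$ is the bag (multiset) of entries of $\mathsf v(\mathcal D)$.

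### 3.2 Null Models and Samplers

A *null model* is a finite set $\mathcal Z$ of datasets containing $\mathcal D$, with the uniform distribution. An *Exact Uniform Sampler* (EUS) is a polynomial-time procedure that, given $\mathcal D$, returns a uniform element of $\mathcal Z$. As is customary for the shuffle, drawing a uniform integer from a subinterval of $[m]$ and moving a reference to an itemset each take unit time.

For a Markov chain on $\mathcal Z$, the *mixing time* $\tau(\varepsilon)$ is the least $t$ such that, from every starting state, the distribution after $t$ steps is within total variation distance $\varepsilon$ of uniform.

## 4 Sampling Datasets from the Null Models

### 4.1 Null model #1: fixed multi-supports and transaction lengths

The set $\mathcal Z_1$ consists of the datasets that have the same list of transaction lengths as $\mathcal D$, and in which each itemset of $M$ has the same multi-support as in $\mathcal D$. These itemsets then fill all $m$ slots. A dataset is recovered from its vector by cutting at the prescribed lengths, so we identify $\mathcal Z_1$ with *the set of vectors whose bag of entries is $M$*.

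The sampler of Jenkins et al. applies Alg. 1 to $\mathsf v(\mathcal D)$.

> **Algorithm 1:** Fisher-Yates shuffle
>
> **Input:** a vector $\mathsf w$ with $m$ entries
>
> 1. **for** $i\leftarrow 1$ **to** $m$ **do**
> 2. &emsp;draw $j$ uniformly from $\{i,\dots,m\}$, independently of the input and of earlier draws
> 3. &emsp;swap the entries in slots $i$ and $j$ of $\mathsf w$
> 4. **return** $\mathsf w$

**Theorem 1** *For every dataset $\mathcal D$, Alg. 1 applied to $\mathsf v(\mathcal D)$ is an EUS for $\mathcal Z_1$, and it runs in time $O(m)$.*

*Proof* Step $i$ fills slot $i$ permanently with an entry picked uniformly among those not yet placed, so the output is a sequence of draws without replacement from $M$, and its distribution is the same for every input in $\mathcal Z_1$. We may therefore take the input to be uniform on $\mathcal Z_1$. Each swap is chosen independently of the current vector and, being its own inverse, is a bijection of $\mathcal Z_1$, so the vector stays uniform to the end.

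Concatenating, performing the $m$ swaps, and cutting take time $O(m)$. □

The uniform input is only a device of the analysis, and never has to be generated. Since all fixed inputs give one output distribution, a random input gives it too.

The two statements on which the original proof rests (Jenkins et al. 2022, Corollary 1 and Lemma 2) now follow.

**Corollary 1** *Rearranging $\mathsf v(\mathcal D)$ by a uniform permutation of $[m]$ gives a uniform element of $\mathcal Z_1$. Equivalently, all datasets in $\mathcal Z_1$ arise from the same number of permutations.*

*Proof* By Theorem 1 for $m$ distinct entries, Alg. 1 turns $(1,\dots,m)$ into a uniform permutation $g$. With the same random choices, it turns $\mathsf v=\mathsf v(\mathcal D)$ into $(\mathsf v_{g(1)},\dots,\mathsf v_{g(m)})$, which is uniform on $\mathcal Z_1$, again by Theorem 1. □

For later use, we record what the last two sentences of the uniformity argument show.

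**Fact 1** *Suppose a procedure applies to its input a sequence of bijections of a finite set $\mathcal Z$, chosen at random independently of the input. If its output distribution is the same for all inputs in $\mathcal Z$, then that distribution is uniform.*

### 4.2 The itemset-swap chain for null model #1

At step $s$, the chain of Tonon and Vandin (2019) draws a fresh uniform pair $(i_s,j_s)\in[m]^2$ and swaps the entries in these slots. Jenkins et al. obtain $\tau(\varepsilon)=O(m\log m\log\varepsilon^{-1})$ by citing results on card shuffling. The next lemma implies this bound for $m\ge2$ and $\varepsilon\le1/2$.

**Lemma 1** *For every $\varepsilon\in(0,1)$, the itemset-swap chain on $\mathcal Z_1$ has $\tau(\varepsilon)\le\lceil 2m\ln(m^2/\varepsilon)\rceil$.*

*Proof* Consider $t$ steps. Define sets of slots backwards in time, starting from $W_t=\emptyset$.

- If $i_s\notin W_s$ and $j_s\in W_s\cup\{i_s\}$, call step $s$ a *draw*, and let $W_{s-1}=W_s\cup\{i_s\}$.
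- Otherwise, let $W_{s-1}$ be the image of $W_s$ under the exchange of $i_s$ and $j_s$.

The *schedule* records which steps are draws, every $i_s$, and the $j_s$ of the steps that are not draws. It determines all the sets $W_s$. The runs with a given schedule are exactly those obtained by choosing any $j_s\in W_{s-1}$ at each draw. Conditionally on the schedule, these choices are thus independent and uniform.

Fix a schedule with $W_0=[m]$. Run the chain forwards, and regard the entries in the slots $W_s$ as the contents of an urn after step $s$. A draw removes a uniformly chosen entry from the urn and puts it in slot $i_s$. Any other step keeps the contents of the urn, and moves the entries already drawn in a way fixed by the schedule. The final vector therefore consists of $m$ draws without replacement from $M$, placed in prescribed slots. Its conditional distribution does not depend on the starting state, so it is uniform by Fact 1. Hence the distance from uniform after $t$ steps is at most $\Pr(W_0\ne[m])$.

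The set $W_s$ depends only on the steps after $s$. Given these steps, if $|W_s|=k$, then $|W_{s-1}|=k+1$ with probability $(m-k)(k+1)/m^2$, and otherwise $|W_{s-1}|=k$. Let $f(k)\doteq(m-k)/(k+1)$. The expected decrease of $f$ in this backward step is

$$\frac{(m-k)(k+1)}{m^2}\cdot\frac{m+1}{(k+1)(k+2)}\;\ge\;\frac{f(k)}{2m}.$$

Since $f(0)=m$, it follows that $\mathbb E[f(|W_0|)]\le m e^{-t/(2m)}$. As $f(k)\ge1/m$ for $k<m$, Markov's inequality gives $\Pr(W_0\ne[m])\le m^2e^{-t/(2m)}$. This is at most $\varepsilon$ when $t\ge2m\ln(m^2/\varepsilon)$. □

### 4.3 Null model #2: fixed item-lengths in addition

The second null model of Jenkins et al. (2022, Sect. 4.2.2) is the set $\mathcal Z_2\subseteq\mathcal Z_1$ of datasets in which each transaction also keeps its item-length. Their sampler has two stages, in which all shuffles are independent runs of Alg. 1:

1. for each size $r$, shuffle the itemsets of size $r$ among the slots that hold them;
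2. shuffle each transaction.

Call the bag of sizes of the itemsets in a transaction its *profile*. Let $\mathcal Z_2'\subseteq\mathcal Z_2$ be the set of datasets in $\mathcal Z_1$ in which each transaction has the same profile as in $\mathcal D$.

**Lemma 2** *The two-stage procedure is an EUS for $\mathcal Z_2'$. It is therefore an EUS for $\mathcal Z_2$ if and only if $\mathcal Z_2=\mathcal Z_2'$.*

*Proof* Stage 1 draws the itemsets of each size without replacement and deals them to the transactions in order, in amounts fixed by the profiles. The bags held by the transactions afterwards thus have the same joint distribution for every input in $\mathcal Z_2'$. The output distribution of Stage 2 depends only on these bags.

Every operation either exchanges the $a$-th and $b$-th entries of size $r$, or exchanges the entries in two given slots of one transaction. Both kinds map $\mathcal Z_2'$ to itself and are their own inverses. Their parameters are chosen independently of the input in $\mathcal Z_2'$, so Fact 1 applies. □

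The two sets coincide when all itemsets have the same size, but not in general. Take itemsets with $|A|=1$, $|B|=3$, and $|C|=2$, and let

$$\mathcal D=(\langle A,B\rangle,\langle C,C,C\rangle),\qquad \mathcal D'=(\langle C,C\rangle,\langle A,B,C\rangle).$$

Both datasets have lengths $(2,3)$, item-lengths $(4,6)$, and the same multi-supports, so $\mathcal D'\in\mathcal Z_2$. Their profiles differ, so the procedure never produces $\mathcal D'$ from $\mathcal D$. Lemma 3 and Corollary 2 of Jenkins et al. should therefore be read with $\mathcal Z_2'$ in place of $\mathcal Z_2$. Their result for null model #1 is unaffected.

## 5 Conclusion

We proved that SPEck's sampler for ordered datasets with fixed multi-supports and transaction lengths is exact, using only that it forgets the arrangement of its input and that swaps are invertible. The same two properties account for the mixing of the itemset-swap chain and identify the distribution of the second sampler. They do not provide an efficient exact sampler for $\mathcal Z_2$ when $\mathcal Z_2\neq\mathcal Z_2'$, and we leave open whether one exists.
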